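# Simultaneous Linear-time (1+ε)-Approximations for Generalized k-Mean/Median/Center with Few Flats

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ points in $\mathbb R^d$, we seek a small set of $j$-dimensional flats that fits them almost as well as the best $k$ such flats, under several objectives at once. For the median, mean and center objectives, Feldman, Fiat, Segev and Sharir achieved the factor $2^{O(j)}$ with $\log n\cdot(jk\log\log n)^{O(j)}$ flats, in time $dn\cdot(jk)^{O(j)}$. Feldman and Langberg reached the factor $1+\varepsilon$, with a number of flats that still grows with $n$.

For every fixed $\varepsilon>0$, we achieve the factor $1+\varepsilon$ for all three objectives with $O(jk\log k)$ flats, independently of $n$ and $d$, in time $dn\cdot(jk)^{O(1)}+d\cdot(jk)^{O(j)}$. With the same factor and time bound, $O(jk\log k\cdot\sqrt{\log n})$ flats serve all $\ell_z$ objectives, $1\le z\le\infty$, and $O(k\log n)$ flats serve all symmetric norms. Unconditional lower bounds show that the dependence on $n$ is optimal in both cases. The algorithms are randomized.

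**Keywords:** projective clustering, bi-criteria approximation, simultaneous approximation, boosting, ε-nets

## 1. INTRODUCTION

In projective clustering, a set $P$ of $n$ points in $\mathbb R^d$ is summarized by $k$ affine subspaces of dimension $j$, called *$j$-flats*. Each point pays its distance to the nearest flat. The *median*, *mean* and *center* objectives are the sum, the sum of squares and the maximum of these payments.

Deciding whether $k$ lines cover a planar point set is NP-hard [20], so no finite approximation factor can be expected in polynomial time. The approximation schemes that return exactly $k$ flats, such as [8, 22], are accordingly at least exponential in $k$. An $(\alpha,\beta)$ *bi-criteria approximation* may instead use $\alpha$ flats, and must cost at most $\beta$ times the optimum for $k$ flats.

Table 1 lists the relevant bounds. The early results [1, 14] concern the center objective in special cases. Feldman, Fiat, Segev and Sharir [9] treated all $j$ and $d$, with one output for all three objectives. The best general bounds that we know of are those of Feldman and Langberg [10]. They obtain $\beta=1+\varepsilon$ either with $k\log n$ flats in time exponential in $k$, or with $k^{\mathrm{poly}(j,1/\varepsilon)}\log n$ flats. The factor $\log n$ in [9, 10] comes from repeatedly discarding a constant fraction of the input. It cannot be removed by passing to a strong coreset, since small ones do not exist even for two planes in $\mathbb R^3$ [15].

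| Setting | Objective | $\alpha$ | $\beta$ | Ref. | Time |
|---|---|---|---|---|---|
| $j=1$, $d=2$, $k\le n^{1/6}$ | center | $O(k\log k)$ | $1$ | [14] | $O(n\log k)$ |
| $j=1$ | center | $O(dk\log k)$ | $8$ | [1] | $O(dnk^3\log^4n)$ |
| any $j,d$ | median, mean, center | $\log n\,(jk\log\log n)^{O(j)}$ | $2^{O(j)}$ | [9] | $dn(jk)^{O(j)}$ |
| any $j,d$ | one sum of powers | $k\log n$ | $1+\varepsilon$ | [10] | $O(dnjk)+d(jk)^{O(1)}+2^{\mathrm{poly}(j,k)}\log^2n$ |
| any $j,d$ | one sum of powers | $k^{\mathrm{poly}(j)}\log n$ | $1+\varepsilon$ | [10] | $O(dn\alpha)+d(jk)^{O(1)}\log^2n$ |
| any $j,d$ | median, mean, center | $O(jk\log k)$ | $1+\varepsilon$ | ⋆ | $O(dnj^2k\log k)+d(jk)^{O(j)}$ |
| any $j,d$ | all $\ell_z$ norms | $O(jk\log k\sqrt{\log n})$ | $1+\varepsilon$ | ⋆ | $dn(jk)^{O(1)}+d(jk)^{O(j)}$ |
| any $j,d$ | all symmetric norms | $O(k\log n)$ | $1+\varepsilon$ | ⋆ | $dn(jk)^{O(1)}+d(jk)^{O(j)}$ |

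**Table 1:** Bi-criteria projective clustering, for fixed $\varepsilon$. The rows marked ⋆ are proved here.

Our main result, Theorem 2.1, improves the number of flats, the approximation factor and the running time of [9] together. The output flats still have dimension $j$, no point is discarded, and the coordinates are arbitrary reals.

### 1.1 Some consequences and limits

The results determine how the number of flats must grow with $n$ when more objectives are imposed. Fix $\beta>1$, and let $k\ge2$ and $n\ge(2(j+1)k)^2$, with $n$ large in terms of $\beta$. If running time is ignored, the worst-case number of flats needed is $\Theta(k\sqrt{\log n})$ for all $\ell_z$ norms, and $\Theta(k\log n)$ for all symmetric norms. The upper bounds follow from Lemma 2.3 and Theorem 2.1(c), and the lower bounds from Theorem 4.1. The first lower bound already holds for $1\le z\le 2$. Thus the median and the mean can be served by a number of flats independent of $n$, but the whole range between them cannot.

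These questions have precedents for point centers in a metric space. There, $O(k\log n)$ centers give a constant factor for all symmetric norms [11, 18]. Golovin, Gupta, Kumar and Tangwongsan [12] obtained $O(k\sqrt{\log n})$ centers for integer exponents, as well as lower bounds. For $j=0$, bounds independent of $n$ for a single objective are also well known, so the interest of Theorem 2.1(a) lies in $j\ge1$.

We do not prove that the factor $j\log k$ is optimal. Some unbounded factor is needed in polynomial time, because covering planar points by lines is hard to approximate within any constant [23].

## 2. RESULTS

### 2.1 Informal overview

For one objective, we compute many flats and keep only a few. This follows the pattern of reweighting and then taking a net, which Clarkson [5] and Brönnimann and Goodrich [4] used for covering problems. Here the method must handle sums of distances, and its bounds must not depend on $d$.

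- We express the objective through weighted *tests*. Each asks for a flat within a given radius of a given point.
- If $k$ flats pass a noticeable fraction of the tests, then a least-squares fit to $O(j/\varepsilon^2)$ sampled points passes an $\Omega(\varepsilon^2/k)$ fraction, with slightly larger radii. This adapts the sketches of Cohen et al. [6] to affine flats.
- Reweighting gives a list of flats in which, apart from an affordable set of tests, each test is passed by an $\Omega(\varepsilon^2/k)$ fraction of the list. We cap the weights as in Barak, Hardt and Kale [3].
- A small random sample of the list passes all of these tests. Its size is independent of $d$ because, up to a factor $1+\varepsilon$, the set of listed flats that meet a ball is described by $O(j/\varepsilon^2)$ parameters.
- For linear time, we run this procedure on a sample and then on the worst-served points, as in [14, 17]. Repeating these two steps avoids paying the optimum twice.

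For all $\ell_z$ norms, we use the fact that the union of solutions for two exponents interpolates between their costs. Approximating a convex function by chords then selects $O(\sqrt{\log n/\varepsilon})$ exponents. For all symmetric norms, we run the peeling scheme of [9] with one flat per round.

### 2.2 The Algorithm

**Costs.** Let $\mathbb F(k,j,d)$ be the family of nonempty sets of at most $k$ $j$-flats in $\mathbb R^d$. For a set $F$ of flats, $\mathrm{dist}(p,F)$ is the Euclidean distance from $p$ to their union, and $\mathrm{dist}(P,F)$ is the vector of these distances. For a set $Q$ with weights $w_p$, equal to 1 by default, put
$$\mathrm{cost}_z(Q,F)=\Big(\sum_{p\in Q}w_p\,\mathrm{dist}(p,F)^z\Big)^{1/z},\qquad \mathrm{cost}_\infty(Q,F)=\max_{p\in Q}\mathrm{dist}(p,F).$$
The minimum over $\mathbb F(k,j,d)$ is $\mathrm{opt}_z(Q)$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

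**Model.** We use a real RAM with unit-cost powers and logarithms, in which the SVD of an $s\times d$ matrix takes time $d\,s^{O(1)}$. We assume $n\ge4$ and $0<\varepsilon\le1/4$. In asymptotic bounds, $j$ and $k$ stand for $\max(j,1)$ and $\max(k,2)$. All hidden constants are absolute.

**Parameters.** Let $s=O(j/\varepsilon^2)$ be as in Lemma 3.1. For sufficiently large constants $c_1,c_2,c_3$, chosen in this order, put
$$B=\frac{2(j+1)k}{\varepsilon},\quad L=\ln(nB),\quad \delta=\frac{\varepsilon^2}{16k},\quad m=\Big\lceil\frac{c_1sL}{\delta}\Big\rceil,\quad T=\Big\lceil\frac{4\ln(5n^2)}{\delta}\Big\rceil,$$
$$a=\Big\lceil\frac{c_2(j+1)}{\varepsilon^2\delta}\ln\frac1\delta\Big\rceil,\quad R=\lceil\sqrt n\rceil,\quad u=\Big\lceil\frac{c_3RasL}{\varepsilon^2}\Big\rceil .$$
Since $L^\sigma\le(4\sigma)^\sigma(nB)^{1/4}$ for every $\sigma>0$, we have
$$\sqrt n\,(BL)^{O(s)}\le n^{3/4}B^{O(s)}\le n+B^{O(s)}.\tag{2.1}$$

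**Tests and candidates.** A *test* is a pair $(p,\rho)$ with $p\in\mathbb R^d$ and $\rho>0$. A flat, or a set of flats, *passes it at scale $\Lambda$* if its distance from $p$ is at most $\Lambda\rho$.

Let $X$ be a set of tests. For every nonempty list of at most $s$ tests $(p_i,\rho_i)$ of $X$, with integer weights $1\le w_i\le m^2$, choose by a fixed rule a $j$-flat $g$ minimizing $\sum_iw_i\,\mathrm{dist}(p_i,g)^2/\rho_i^2$. This takes one SVD. The chosen flats form the *candidate set* $\mathcal C(X)$. We always have $|X|\le(nB)^3$, so $\ln|\mathcal C(X)|=O(s(L+\log c_1))$.

**The tests of a weighted set.** Let $\theta_i=(1+\varepsilon)^i\varepsilon/n^2$, and let $I\le4L/\varepsilon$ be the least index with $\theta_I\ge4$. For $z<\infty$, a point $p$ of weight $w_p$ has the tests $(p,\theta_i^{1/z})$, $1\le i\le I$, with *masses* $\mu=w_p(\theta_i-\theta_{i-1})$. For $z=\infty$, it has the single test $(p,1)$, with mass 2.

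```
FIT(X, D)                       D is a distribution on the tests X
1  Draw a sample Z of m tests independently from D.
2  Among g in C(Z) and τ ≥ 0 such that g passes at least 2δm
   members of Z at scale τ, return a pair (g, τ) with least τ.

COVER(Q, z)                     Q is a weighted subset of P
1  X ← the tests of Q;  v(x) ← (1+ε)/μ(X) for all x in X.
2  for t ← 1 to T
3     (g_t, τ_t) ← FIT(X, μ·v/(1+ε)).
4     Halve v(x) for every x that g_t passes at scale τ_t.
5     v ← min(1, λv), where λ ≥ 1 restores Σ μ(x)v(x) = 1+ε.
6  Draw a flats uniformly and independently from g_1,…,g_T; return them.

ONE-NORM(P, z)
1  U ← ∅.
2  repeat ⌈40/ε²⌉ times
3     Form S by taking each point of P∖U independently with
      probability 1/R. Abort if |S| > u.
4     F' ← COVER(U with weights 1, together with S with weights R; z).
5     U' ← the u points of P∖U farthest from F' (all, if fewer).
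6     F'' ← COVER(U', z);  record F' ∪ F'';  U ← U ∪ U'.
7  Return the recorded set of least cost_z on P.

PEEL(P, n_0)
1  Q ← P;  F ← ∅.
2  while |Q| > n_0
3     (g, τ) ← FIT({(p,1) : p in Q}, uniform);  add g to F.
4     Delete from Q the ⌈δ|Q|⌉ points nearest to g.
5  Return F and Q.
```
**Figure 1:** The procedures. Ties between points are broken by a fixed order. On an empty input, COVER returns one arbitrary candidate for the tests of $P$.

**Theorem 2.1.** *Let $P$ be a set of $n$ points in $\mathbb R^d$, and let $k\ge1$ and $0\le j<d$. For each item below, a set $F$ of $j$-flats of the stated size can be computed in time*
$$dn\cdot(jk/\varepsilon)^{O(1)}+d\cdot(jk/\varepsilon)^{O(j/\varepsilon^2)},$$
*so that, with probability at least $1/2$, the stated inequalities hold for all $F^*\in\mathbb F(k,j,d)$.*

*(a) $|F|=O(\varepsilon^{-4}jk\log(k/\varepsilon))$, and*
$$\begin{aligned}\sum_{p\in P}\mathrm{dist}(p,F)&\le(1+\varepsilon)\sum_{p\in P}\mathrm{dist}(p,F^*),\\ \sum_{p\in P}\mathrm{dist}(p,F)^2&\le(1+\varepsilon)\sum_{p\in P}\mathrm{dist}(p,F^*)^2,\\ \max_{p\in P}\mathrm{dist}(p,F)&\le(1+\varepsilon)\max_{p\in P}\mathrm{dist}(p,F^*).\end{aligned}$$

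*(b) $|F|=O(\varepsilon^{-9/2}jk\log(k/\varepsilon)\sqrt{\log n})$, and $\mathrm{cost}_z(P,F)\le(1+\varepsilon)\,\mathrm{cost}_z(P,F^*)$ for all $z\in[1,\infty]$.*

*(c) $|F|=O(\varepsilon^{-2}k\log n)$, and $\|\mathrm{dist}(P,F)\|\le(1+\varepsilon)\|\mathrm{dist}(P,F^*)\|$ for all symmetric norms.*

**Proof.** It suffices to obtain the factor $1+O(\varepsilon)$ and then rescale $\varepsilon$. Most of the work lies in the next theorem, which is proved in Section 3.

**Theorem 2.2.** *(i) Suppose that some $F^*\in\mathbb F(k,j,d)$ passes, at scale $\Lambda$, a set of tests of $D$-probability at least $\varepsilon/2$. With probability at least $1-(nB)^{-10}$, the output of FIT$(X,D)$ satisfies $\tau\le(1+\varepsilon)\Lambda$, and $g$ passes at scale $\tau$ a set of $D$-probability at least $\delta$. The running time is $O(|X|)+d(BL)^{O(s)}$.*

*(ii) For every $z\in[1,\infty]$, ONE-NORM$(P,z)$ returns at most $2a=O(\varepsilon^{-4}jk\log(k/\varepsilon))$ flats, in time $O(\varepsilon^{-2}ja\cdot dn)+dB^{O(s)}$. With probability at least $0.9$, their cost is at most $(1+O(\varepsilon))\,\mathrm{opt}_z(P)$.*

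*Part (a).* Take the union of the outputs of ONE-NORM for $z=1,2,\infty$.

*Part (c).* We analyze PEEL for any $n_0$. Each round shrinks $Q$ by a factor of at least $1-\delta$, so there are $O(\delta^{-1}\log n)$ rounds, and the sizes of $Q$ sum to at most $n/\delta$. The time bound follows from (2.1).

In a round with $|Q|=q$, let $\Lambda$ be the minimum, over $\mathbb F(k,j,d)$, of the $\lceil(1-\varepsilon)q\rceil$-th largest distance from a point of $Q$. A minimizer passes at least $\varepsilon q$ tests at scale $\Lambda$. By Theorem 2.2(i), with probability at least $0.9$, every round deletes only points within its $(1+\varepsilon)\Lambda$ of $g$. Assume this happens.

Number the points $p_1,\dots,p_n$, starting with those never deleted and continuing in reverse order of deletion. Fix any $F^*$, let $y_1\ge\dots\ge y_n$ be the sorted entries of $\mathrm{dist}(P,F^*)$, and put $y'_i=y_{\lceil(1-\varepsilon)i\rceil}\ge y_i$. If $p_i$ is deleted when $|Q|=q$, then $i\le q$ and $\Lambda\le y'_q\le y'_i$. Hence
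$$\mathrm{dist}(p_i,F)\le(1+\varepsilon)y'_i\quad\text{for every deleted }p_i.\tag{2.2}$$
The number $y_i'$ is at most the average of the nonincreasing function $x\mapsto y_{\lceil x\rceil}$ over $((1-\varepsilon)(i-1),(1-\varepsilon)i]$. Therefore $\sum_{i\le\ell}y'_i\le(1-\varepsilon)^{-1}\sum_{i\le\ell}y_i$ for all $\ell$. By Ky Fan's dominance theorem, these inequalities between sorted nonnegative vectors imply
$$\|y'\|\le\|y\|/(1-\varepsilon)\quad\text{for every symmetric norm}.\tag{2.3}$$
Taking $n_0=0$ proves (c).

*Part (b).* We use the following lemma, in which $1/0=\infty$.

**Lemma 2.3.** *Let $|Q|\le n$, $\eta>0$, $N=\lceil\eta^{-1}\ln n\rceil$ and $G=\{0,1/N,\dots,1\}$. Suppose that sets $F_t$, $t\in G$, satisfy $\mathrm{cost}_{1/t}(Q,F_t)\le\beta\,\mathrm{opt}_{1/t}(Q)$. From their costs at the exponents $1/t$, $t\in G$, one can select in time $N^{O(1)}$ at most $O(1+\sqrt{\eta^{-1}\log n})$ of these sets, whose union $F$ satisfies $\mathrm{cost}_z(Q,F)\le\beta e^{2\eta}\,\mathrm{opt}_z(Q)$ for all $z\in[1,\infty]$.*

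*Proof of the lemma.* If some $F_t$ has cost zero, select it. Otherwise, write $\varphi_E(t)=\ln\mathrm{cost}_{1/t}(Q,E)$. For a set $E$ of nonzero cost, this function is nondecreasing and $(\ln n)$-Lipschitz on $[0,1]$. So is $\psi=\min_{t\in G}\varphi_{F_t}$. For $t\in G$, let $E_t$ be one of the given sets with $\varphi_{E_t}(t)=\psi(t)$.

For $t_1,t_2\in G$ and $0<\vartheta<1$, we have
$$\mathrm{dist}(p,E_{t_1}\cup E_{t_2})\le\mathrm{dist}(p,E_{t_1})^{\vartheta}\,\mathrm{dist}(p,E_{t_2})^{1-\vartheta}.$$
Hölder's inequality then gives
$$\varphi_{E_{t_1}\cup E_{t_2}}\big(\vartheta t_1+(1-\vartheta)t_2\big)\le\vartheta\psi(t_1)+(1-\vartheta)\psi(t_2).\tag{2.4}$$

Consider the lower convex hull of the points $(t,\psi(t))$, $t\in G$. Its slopes lie in $[0,\ln n]$. Let $h=\lceil\sqrt{\eta^{-1}\ln n}\,\rceil$. For $i=0,\dots,h$, mark the last vertex with $t\le i/h$, the first vertex with $t\ge i/h$, and a vertex with a supporting line of slope $(i/h)\ln n$. Let $F$ be the union of the sets $E_t$ at the marked vertices.

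Let $t_1<t_2$ be consecutive marked vertices that are not adjacent on the hull. No $i/h$ lies strictly between them, so $t_2-t_1\le1/h$. No $(i/h)\ln n$ lies strictly between the first and last slopes on $[t_1,t_2]$, so these slopes differ by at most $(\ln n)/h$. Their chord is therefore at most $(\ln n)/h^2\le\eta$ above the hull. For adjacent vertices, the chord lies on the hull.

By (2.4), $\varphi_F\le\psi+\eta$ on $G$. For arbitrary $t\in[0,1]$, round $t$ down to $t'\in G$. Then
$$\mathrm{cost}_{1/t}(Q,F)\le e^{\eta}\mathrm{cost}_{1/t'}(Q,F)\le\beta e^{2\eta}\mathrm{opt}_{1/t'}(Q)\le\beta e^{2\eta}\mathrm{opt}_{1/t}(Q).\qquad\square$$

Now run PEEL$(P,n/\log_2^2n)$. It uses $O(\delta^{-1}\log\log n)$ flats and leaves a set $Q$. If $|Q|<4$, cover its points individually. Otherwise, take $\eta=\varepsilon$, and for each $t\in G$ let $F_t$ be the best of $O(\log N)$ runs of ONE-NORM$(Q,1/t)$. With probability at least $0.9$, Lemma 2.3 applies with $\beta=1+O(\varepsilon)$. Add the $O(a\sqrt{\varepsilon^{-1}\log n})$ selected flats to those of PEEL.

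For every $z$ and $F^*$, the cost of the result on $Q$ is at most
$$(1+O(\varepsilon))\,\mathrm{cost}_z(Q,F^*)\le(1+O(\varepsilon))\,\|(y'_1,\dots,y'_{|Q|})\|_z.$$
By (2.2) and (2.3), its cost on $P$ is at most $(1+O(\varepsilon))\|y\|_z$. There are $O(\varepsilon^{-2}\log^2n)$ runs and cost evaluations, each on at most $n/\log_2^2n$ points. The time bound again follows from (2.1). This proves Theorem 2.1. $\square$

## 3. PROOF OF THEOREM 2.2

Lemma 3.1 shows that a few weighted tests determine a good flat, and gives part (i). Lemma 3.2 replaces an arbitrary ball by one whose center lies in the affine hull of a few given flats. Lemma 3.3 deduces a net theorem that is independent of the dimension. Lemma 3.4 analyzes COVER. We then pass from the small inputs of COVER to all of $P$, which proves part (ii).

We use two published results.

- **Sparsification** (Cohen, Nelson and Woodruff [7, Section 4]). Let $M=\sum_i\xi_i\xi_i^{\mathsf T}$ be a finite sum, let $\kappa\ge1$, and let $0<\eta<1/2$. There are weights $\omega_i\ge0$, of which $O(\kappa/\eta^2)$ are nonzero, such that $\|\sum_i\omega_i\xi_i\xi_i^{\mathsf T}-M\|\le\eta(\|M\|+\mathrm{tr}(M)/\kappa)$ in the operator norm.
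- **Sign patterns** [19, Theorem 6.2.1]. For $N\ge\Delta\ge2$, any $N$ real polynomials of degree at most 2 in $\Delta$ variables have at most $(100N/\Delta)^\Delta$ sign patterns.

**Lemma 3.1.** *There is an integer $s=O(j/\varepsilon^2)$ with the following property. Suppose that a $j$-flat $f$ passes the tests $(p_i,\rho_i)$, $1\le i\le\ell$, at scale $\Lambda$. One can give positive integer weights $w_i\le50\ell/\varepsilon$ to at most $s$ of them so that every $j$-flat minimizing $\sum_iw_i\,\mathrm{dist}(p_i,\cdot)^2/\rho_i^2$ passes at least $\varepsilon\ell/2$ of the $\ell$ tests at scale $(1+\varepsilon)\Lambda$.*

**Proof.** If $\Lambda=0$, give weight 1 to an affine basis of the points. Otherwise, scale the radii and translate so that $\Lambda=1$ and $0\in f$. Write $H(g)=\sum_i\mathrm{dist}(p_i,g)^2/\rho_i^2$, so that $H(f)\le\ell$.

Consider the components of the vectors $p_i/\rho_i$ orthogonal to $f$. Let $V$ be spanned by $f$ and the top $j$ singular directions of these components, or all such directions if there are fewer. Write $p_i/\rho_i=v_i+y_i$, with $v_i\in V$ and $y_i\perp V$. Then
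$$\sum_i\|y_i\|^2\le\ell,\qquad\Big\|\sum_iy_iy_i^{\mathsf T}\Big\|\le\frac{\ell}{j+1}.$$
The vectors $(v_i,1/\rho_i)$ span a space of dimension at most $2j+1$. Let $x_i$ be their coordinates in a basis of that space for which $\sum_ix_ix_i^{\mathsf T}$ is the identity. Put
$$\xi_i=\Big(x_i,\ \sqrt{\tfrac{j+1}{\ell}}\,y_i,\ \tfrac{\|y_i\|}{\sqrt\ell},\ \tfrac1{\sqrt\ell}\Big).$$
Each of the four diagonal blocks of $\sum_i\xi_i\xi_i^{\mathsf T}$ has norm at most 1. The whole matrix thus has norm at most 4, and its trace is at most $4(j+1)$. For $\eta=\varepsilon/40$, sparsification with $\kappa=j+1$ and accuracy $\eta/8$ gives $O(j/\varepsilon^2)$ nonzero weights with
$$\Big\|\sum_i(\omega_i-1)\xi_i\xi_i^{\mathsf T}\Big\|\le\eta.\tag{3.1}$$

Let $g$ be any $j$-flat, with orthonormal directions $e_1,\dots,e_j$. Let $o\in g$, and let $\Pi$ be the projection orthogonal to these directions. The vector $\Pi(v_i-o/\rho_i)$ equals $Ax_i$ for a matrix $A$ that does not depend on $i$. Hence
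$$\frac{\mathrm{dist}(p_i,g)^2}{\rho_i^2}=\|Ax_i+\Pi y_i\|^2=\|Ax_i\|^2+2\langle Ax_i,\Pi y_i\rangle+\|y_i\|^2-\sum_{h=1}^j\langle y_i,e_h\rangle^2.$$
Multiply by $\omega_i-1$ and sum over $i$. By (3.1), the four terms contribute, in absolute value, at most
$$\eta\|A\|_F^2,\qquad2\eta\sqrt{2\ell}\,\|A\|_F,\qquad\eta\ell,\qquad\eta\ell.$$
For the second bound, note that $\sum_i(\omega_i-1)y_ix_i^{\mathsf T}$ has at most $2j+1$ columns and operator norm at most $\eta\sqrt{\ell/(j+1)}$. Since $\|A\|_F^2=\sum_i\|Ax_i\|^2\le2H(g)+2\ell$, the total is at most $\eta(4H(g)+8\ell)$.

Round each $\omega_i$ up to a multiple $\eta w_i$ of $\eta$. This adds at most $\eta H(g)$. The resulting weighted cost $\tilde H$ therefore satisfies $|\tilde H(g)-H(g)|\le8\eta(H(g)+\ell)$ for all $g$. The last coordinate in (3.1) gives $\sum_i\omega_i\le(1+\eta)\ell$, so $w_i\le50\ell/\varepsilon$.

If $g$ minimizes $\tilde H$, then $\tilde H(g)\le\tilde H(f)\le(1+16\eta)\ell$, and so
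$$H(g)\le\frac{1+24\eta}{1-8\eta}\,\ell\le(1+\varepsilon)\ell.$$
At most $\ell/(1+\varepsilon)$ terms of $H(g)$ exceed $(1+\varepsilon)^2$. This leaves at least $\varepsilon\ell/2$ tests that are passed. $\square$

**Proof of Theorem 2.2(i).** One flat of $F^*$ passes, at scale $\Lambda$, a set of probability at least $\varepsilon/(2k)$. By Chernoff's bound, it passes at least $\varepsilon m/(4k)$ sampled tests, except with probability $e^{-\delta m}$. Apply Lemma 3.1 to those tests. Its weights are at most $50m/\varepsilon\le m^2$, so some candidate passes $\varepsilon^2m/(8k)=2\delta m$ sampled tests at scale $(1+\varepsilon)\Lambda$. Thus $\tau\le(1+\varepsilon)\Lambda$.

For a fixed $g\in\mathcal C(X)$, the sets of tests passed at different scales are nested. The largest of them with probability below $\delta$, if there is one, receives $2\delta m$ samples with probability at most $e^{-\delta m/3}$. The total failure probability is at most $e^{-\delta m}+|\mathcal C(X)|e^{-\delta m/3}\le(nB)^{-10}$ for large $c_1$. Finally, FIT examines $m^{O(s)}$ candidates, each in time $dm^{O(1)}$. $\square$

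The next lemma uses an incremental projection argument familiar from coresets and dimension reduction [2, 21].

**Lemma 3.2.** *Let $\mathcal G$ be a finite family of flats, at least one of which is within distance $r$ of a point $p$. There are a point $p'$ in the affine hull of at most $b=\lfloor1+16/\varepsilon^2\rfloor$ members of $\mathcal G$, and a radius $r'$, such that for all $g\in\mathcal G$,*
$$\mathrm{dist}(p,g)\le r\ \Longrightarrow\ \mathrm{dist}(p',g)\le r'\ \Longrightarrow\ \mathrm{dist}(p,g)\le(1+\varepsilon)r.$$

**Proof.** Start with a member $A$ of $\mathcal G$ within distance $r$ of $p$. Let $p'$ be the projection of $p$ onto $A$, and let $h=\|p-p'\|$. Suppose that a point $x$ on some $g\in\mathcal G$ satisfies
$$\|x-p'\|\le2r\quad\text{and}\quad|\langle p-p',x-p'\rangle|>\varepsilon r^2/2.$$
Replace $A$ by the affine hull of $A\cup g$, and update $p'$ and $h$. The new hull contains the line through $x$ and the old $p'$, so $h^2$ drops by more than $\varepsilon^2r^2/16$. The process therefore stops after at most $16/\varepsilon^2$ steps. At that time, every $x\in\bigcup\mathcal G$ with $\|x-p'\|\le2r$ satisfies
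$$\big|\,\|p-x\|^2-\|p'-x\|^2-h^2\,\big|\le\varepsilon r^2.\tag{3.2}$$

Put $r'^2=(1+\varepsilon)r^2-h^2$, and let $x\in\bigcup\mathcal G$. If $\|p-x\|\le r$, then $\|p'-x\|\le2r$, and (3.2) gives $\|p'-x\|\le r'$. If $\|p'-x\|\le r'$, then (3.2) applies again and gives $\|p-x\|^2\le(1+2\varepsilon)r^2$. $\square$

**Lemma 3.3.** *Let $F$ consist of $a$ independent uniform draws from a finite list of $j$-flats. With probability at least $1-10^{-4}\varepsilon^2$, the following holds for all $p\in\mathbb R^d$ and $r\ge0$: if at least a $\delta/4$ fraction of the list is within distance $r$ of $p$, then $\mathrm{dist}(p,F)\le(1+\varepsilon)r$.*

**Proof.** We use double sampling, as in Haussler and Welzl [16]. Make $a$ further draws. If $F$ fails for some $(p,r)$, then with probability at least $1/2$, at least $\delta a/8$ of the new flats are within distance $r$ of $p$. In that case, apply Lemma 3.2 to all $2a$ draws. It gives a ball, centered in the affine hull of at most $b$ of them, that meets at least $\delta a/8$ of the new draws and none of the old ones.

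Condition on the $2a$ draws, and split them into old and new at random. A fixed set of at least $\delta a/8$ draws is entirely new with probability at most $2^{-\delta a/8}$. We count the sets that such balls can meet.

There are at most $(2a)^b$ affine hulls. For each, the center and the squared radius are given by at most $\Delta=b(j+1)$ real parameters. Meeting a given flat is a quadratic inequality in these parameters. The failure probability is therefore at most
$$2\,(2a)^b\,(200a/\Delta)^\Delta\,2^{-\delta a/8}.$$
We have $a/\Delta=\Theta(c_2\delta^{-1}\ln(1/\delta))$ and $b\ln\Delta\le\Delta(1+\ln b)$. So the logarithm of the product of the first three factors is $O(\Delta\ln(c_2/\delta))$, whereas $\delta a=\Theta(c_2\Delta\ln(1/\delta))$. A large $c_2$ gives the claim. $\square$

By point–line duality, the lower bound of Hoshen and Samotij [13] shows that a sample size of order $\delta^{-1}\log(1/\delta)$ can be necessary here, even for lines in the plane and $r=0$.

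**Lemma 3.4.** *Let $Q\subseteq P$ have weights at least 1 and total weight at most $n^2$, and fix $F^*\in\mathbb F(k,j,d)$. Except with probability $T(nB)^{-10}+10^{-4}\varepsilon^2$, the output $F$ of COVER$(Q,z)$ satisfies*
$$\mathrm{cost}_z(Q,F)\le(1+\varepsilon)^5\,\mathrm{cost}_z(Q,F^*).$$

**Proof.** Assume $Q\ne\emptyset$. The tests of each point have total mass at least 2, and $\mu(X)\le5n^2$. In particular, line 5 is well defined, and $0<v\le1$ throughout.

Let $\Lambda=\mathrm{cost}_z(Q,F^*)$. If $z=\infty$ or $\Lambda=0$, then $F^*$ passes every test at scale $\Lambda$. Otherwise, it fails the $i$-th test of $p$ only when $\theta_i<(\mathrm{dist}(p,F^*)/\Lambda)^z$. The failed tests then have mass at most $\sum_pw_p(\mathrm{dist}(p,F^*)/\Lambda)^z=1$. Since $v\le1$, in every round $F^*$ passes a set of probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. We may therefore assume that the conclusion of Theorem 2.2(i) holds in all rounds, and that the conclusion of Lemma 3.3 holds in line 6.

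Let $Y$ be the set of tests that are halved in fewer than $\delta T/4$ rounds. We claim that
$$\mu(Y)<1+\varepsilon.\tag{3.3}$$
Suppose not. Define $q(x)=(1+\varepsilon)\mu(x)/\mu(Y)$ on $Y$, and $q=0$ elsewhere. Then $q\le\mu$ and $\sum_xq(x)=1+\varepsilon$. The potential $\Psi=\sum_xq(x)\ln v(x)$ is never positive, and initially it is at least $-(1+\varepsilon)\ln(5n^2)$.

Let $v'$ and $v''$ be the values before and after an execution of line 5, and let $\gamma=\ln(v''/v')\le\ln\lambda$. If $\gamma(x)<\ln\lambda$, then $v''(x)=1$, and so $q(x)\le\mu(x)v''(x)$. As $q$ and $\mu v''$ have the same sum,
$$\sum_x(q-\mu v'')\gamma=\sum_x(q-\mu v'')(\gamma-\ln\lambda)\ge0.$$
Line 5 therefore increases $\Psi$ by
$$\sum_xq\gamma\ \ge\ \sum_x\mu v''\ln\frac{v''}{v'}\ \ge\ \sum_x\mu(v''-v')\ \ge\ \frac{(1+\varepsilon)\delta}2.$$
The last step holds because line 4 halved $v$ on a set of probability at least $\delta$.

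By the definition of $Y$, all executions of line 4 together decrease $\Psi$ by at most $(1+\varepsilon)(\delta T/4)\ln2$. The net increase exceeds $(1+\varepsilon)\delta T/4\ge(1+\varepsilon)\ln(5n^2)$. This contradiction proves (3.3).

Every $\tau_t$ is at most $(1+\varepsilon)\Lambda$. By Lemma 3.3, $F$ passes every test outside $Y$ at scale $\Lambda'=(1+\varepsilon)^2\Lambda$. For $z=\infty$, (3.3) forces $Y=\emptyset$, and we are done.

For $z<\infty$, (3.3) shows that each point $p$ has a test outside $Y$. Let $i(p)$ be the least index of one. The earlier tests of $p$ lie in $Y$ and have mass $w_p(\theta_{i(p)-1}-\theta_0)$. Hence
$$\sum_pw_p\,\mathrm{dist}(p,F)^z\le\Lambda'^z(1+\varepsilon)\sum_pw_p\theta_{i(p)-1}\le\Lambda'^z(1+\varepsilon)\big(\mu(Y)+n^2\theta_0\big)\le\Lambda'^z(1+\varepsilon)^3.$$
Taking $z$-th roots completes the proof. $\square$

**Proof of Theorem 2.2(ii).** Let $F^*$ attain $\mathrm{opt}_z(P)$. Let $\mathcal C$ be the candidate set of all tests of points of $P$. It does not depend on the weights or on any random choice. It contains every flat returned by COVER, and $\ln|\mathcal C|=O(sL)$.

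There are at most $82/\varepsilon^2$ calls to COVER, and at most $(nB)^7$ calls to FIT. With probability at least $0.98$, the conclusion of Lemma 3.4 holds in every call.

Consider one iteration, and condition on the past. Fix a nonempty set $E\subseteq\mathcal C$ of at most $a$ flats, and an integer $\ell$ with $u\le\ell\le|P\setminus U|$. By Chernoff's bound, the $\ell$ points of $P\setminus U$ farthest from $E$ contain at least $\ell/((1+\varepsilon)R)$ points of $S$, except with probability $\exp(-\varepsilon^2u/(8R))$. There are at most $n|\mathcal C|^a$ pairs $(E,\ell)$. For large $c_3$, with probability at least $0.99$, this holds for all pairs in all iterations, and no iteration aborts. Assume both events, and take $E=F'$.

Let $P'=P\setminus(U\cup U')$ and $y\ge0$. If some point of $P'$ is farther than $y$ from $F'$, then the points of $P\setminus U$ with this property are its $\ell$ farthest points, for some $\ell>u$. Thus, for all $y\ge0$,
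$$|\{p\in P':\mathrm{dist}(p,F')>y\}|\le(1+\varepsilon)R\,|\{p\in S:\mathrm{dist}(p,F')>y\}|.\tag{3.4}$$
For $z=\infty$, it follows that no point of $P'$ is farther from $F'$ than the farthest point of $S$. Every recorded set then has cost at most $(1+\varepsilon)^5\mathrm{opt}_\infty(P)$.

For $z<\infty$, write $C(A,E)=\sum_{p\in A}\mathrm{dist}(p,E)^z$. Integrating (3.4) with respect to $y^z$ gives $C(P',F')\le(1+\varepsilon)R\,C(S,F')$. By Lemma 3.4,
$$\begin{aligned}C(P,F'\cup F'')&\le(1+\varepsilon)\big[C(U,F')+R\,C(S,F')\big]+C(U',F'')\\&\le(1+\varepsilon)^{5z+1}\big[C(U,F^*)+R\,C(S,F^*)+C(U',F^*)\big].\end{aligned}\tag{3.5}$$

Call an iteration *good* if $R\,C(S,F^*)\le(1+\varepsilon)\,C(P\setminus U,F^*)$. By Markov's inequality, each iteration is good with probability at least $\varepsilon/2$, whatever happened before it. By Chernoff's bound, with probability at least $0.99$, more than $1/\varepsilon$ iterations are good.

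The sets $U'$ of different iterations are disjoint. So some good iteration has $C(U',F^*)\le\varepsilon\,C(P,F^*)$. In that iteration, the last bracket in (3.5) is at most $(1+2\varepsilon)C(P,F^*)$. Altogether, with probability at least $0.9$, the returned set has cost at most $(1+\varepsilon)^8\mathrm{opt}_z(P)$.

It remains to bound the time. Each input to COVER has $O(u/\varepsilon^2)=\sqrt n\,(BL)^{O(1)}$ points, and the factor $\lambda$ in line 5 is found by sorting the values of $v$. All calls together take time $d\sqrt n\,(BL)^{O(s)}$, which is at most $dn+dB^{O(s)}$ by (2.1). Outside these calls, each of the $O(\varepsilon^{-2})$ iterations computes $O(na)$ point-to-flat distances, at $O(dj)$ time each, and performs one linear-time selection. $\square$

## 4. LOWER BOUNDS

The following bounds hold regardless of running time.

**Theorem 4.1.** *Let $k\ge2$, $j\ge0$, $h\ge1$ be integers, and let $\beta\ge1$. Put $\sigma=(k-1)(j+1)$ and $b=\lceil20\beta\rceil$.*

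*(i) For $n\ge2\sigma b^{4h^2}$, there are $n$ points in $\mathbb R^{h\sigma}$ for which a simultaneous $\beta$-approximation for all $\ell_z$ norms, $1\le z\le2$, needs at least $3(k-1)h/8$ $j$-flats.*

*(ii) For $n\ge2\sigma b^{2h}$, the same holds with all symmetric norms in place of these $\ell_z$ norms.*

Thus one may take $h=\lfloor\frac12\sqrt{\log_b(n/(2\sigma))}\rfloor$ in (i), and $h=\lfloor\frac12\log_b(n/(2\sigma))\rfloor$ in (ii).

**Proof.** Divide the standard basis of $\mathbb R^{h\sigma}$ into levels $1,\dots,h$, each with $\sigma$ vectors. For each vector $e$ of level $i$, put $n_i$ points at the *site* $r_ie$, where $n_i$ and $r_i$ are given below. Put all remaining points at the origin. Let $\chi_i\in\mathbb R^n$ equal $r_i$ on the points of level $i$, and zero elsewhere. We choose norms $\|\cdot\|_{(i)}$ such that
$$\|\chi_l\|_{(i)}\le b^{-|l-i|}\,\|\chi_i\|_{(i)}\quad\text{for all }i,l.\tag{4.1}$$

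For (i), let $n_i=b^{4hi}$ and $r_i=b^{-2hi-i^2}$. Use the $\ell_{1/t}$ norm with $t=(h+i)/(2h)$. Then $\|\chi_l\|_{(i)}=\sigma^tb^{\,i^2-(l-i)^2}$.

For (ii), let $n_i=b^{2i}$ and $r_i=b^{-i}$. Use the sum of the $\sigma n_i$ largest absolute values. Then $\|\chi_l\|_{(i)}=\sigma b^{\,i-|l-i|}$.

In both cases (4.1) holds, and the sites use at most $n$ points.

For each $i$, we can cover the sites of level $i$ with $k-1$ flats and pass one more flat through the origin. By (4.1), the cost of this solution in the $i$-th norm is at most
$$\sum_{l\ne i}\|\chi_l\|_{(i)}\le\frac4b\|\chi_i\|_{(i)}\le\frac{\|\chi_i\|_{(i)}}{5\beta}.$$

Say that a flat *serves* a site $r_ie$ if it passes within distance $r_i/2$ of it. The projection of $e$ onto the linear span of the flat then has squared length at least $3/4$. That span has dimension at most $j+1$, so one flat serves at most $4(j+1)/3$ sites.

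Fewer than $3(k-1)h/8$ flats therefore serve fewer than $h\sigma/2$ sites. In some level $i$, more than half of the sites are not served. The cost in the $i$-th norm is then at least $\|\chi_i\|_{(i)}/4$, which exceeds $\beta$ times the optimum.

Finally, distances to flats are 1-Lipschitz in the points. The gap between $1/4$ and $1/5$ thus survives a sufficiently small perturbation that makes the points distinct. $\square$
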